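\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\intnum{\mathbb{Z}}
\def\caly{{\cal Y}}
\def\adj{\mbox{adj}}

\title{\LARGE \bf A Short Proof of the Excitation Properties of Discrete-time DREM with a Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ortega, Aranovskiy, Pyrkin, Astolfi and Bobtsov proposed a discrete-time dynamic regressor extension and mixing estimator that stores the last $\bar K$ samples of an $m$-dimensional regressor. Their main result says that its convergence conditions are strictly weaker than persistency of excitation of the regressor in a window of at most $\bar K$ samples. This note gives a short proof. The sufficiency part is kept, while the two arguments for strictness are replaced by {\em one counting argument}, valid for all $\bar K\geq m\geq 1$. The same argument shows that a known converse for bounded regressors holds with a window length that cannot be reduced. The initial content of the memory is regarded as part of the regressor; the effect of setting it to zero is also described.
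\end{abstract}

\section{Introduction}
\label{sec1}

How much excitation is needed to identify the parameters of a linear regression is a basic question of identification and adaptive control. For the gradient estimator the classical answer is that exponential stability requires {\em persistency of excitation} (PE) of the regressor $\phi$ \cite{GOOSIN,SASBOD}. Dynamic regressor extension and mixing (DREM), due to \cite{ARAetal} in continuous time and to \cite{BELetal} in discrete time, transfers the requirement to a scalar signal $\Delta$, the determinant of an extended regressor matrix. It is then natural to ask how the conditions on $\phi$ and on $\Delta$ compare.

For an extension built from the last $\bar K$ samples, the answer is \cite[Proposition 3]{ORTetal}.\footnote{All numbering and comments on proofs refer to the arXiv version of \cite{ORTetal}. Its results on feedforward gains and finite-time estimators are not considered here.} It consists of two implications and two non-implications. The implications are immediate. The first non-implication is obtained there from a power-law signal with $m=\bar K=1$. The second is argued by a six-step chain involving the eigenvalues of the extended matrix, without exhibiting a regressor.

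Later work deals with other extensions. For Kreisselmeier's filter \cite{KRE}, PE of $\phi$ and of $\Delta$ are shown to be equivalent in \cite{ARAetalkre}. Banks of time-invariant filters are studied in \cite{YIORT}, where the proposition is quoted. We are not aware of another proof of it.

This note contains the following, for arbitrary $\bar K\geq m\geq 1$.

\noindent {\bf (i)} A proof of the whole proposition in which both non-implications come from {\em one construction}. The regressor takes its values among the coordinate vectors and zero, so the extended matrix is diagonal and only counts how often each vector occurs.

\noindent {\bf (ii)} A proof, for bounded regressors, of the converse announced in \cite[Remark 3]{ORTetal}, with the {\em optimal} window length.

The ingredients are familiar. The proof of the two implications is that of \cite{ORTetal}, and cycling through coordinate vectors is a standard way to generate excitation. Excitation spread over intervals of growing length appears in the generalized PE conditions of \cite{BARORT,PRA}. What we add is a schedule of the coordinate vectors that settles both non-implications in every dimension.

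Section \ref{sec2} describes the estimator. Items (i) and (ii) are the subject of Sections \ref{sec3} and \ref{sec4}, respectively. Section \ref{sec5} works out an example and Section \ref{sec6} closes with a question.\\

\noindent {\bf Notation.} The coordinate vectors of $\rea^m$ are $e_1,\dots,e_m$, and $I_m$ is the identity matrix. For symmetric matrices, $A\geq B$ means that $A-B$ is positive semidefinite. We write $s\in\ell_2$ if $\sum_{k\geq 0}s^2(k)<\infty$.

\section{Background Material}
\label{sec2}

\subsection{The PE condition}

The length of the window matters in what follows, so it is made part of the notation.

\begin{definition}\em
\label{def1}
Let $K\geq 1$ be an integer. A bounded sequence $s(k)\in\rea^n$ belongs to $PE[K]$ if, for some $\alpha>0$,
\begin{equation}
\label{pe}
\sum_{j=k+1}^{k+K}s(j)s^\top(j)\geq\alpha I_n,\quad\forall k\geq 0.
\end{equation}
It belongs to $PE$ if it belongs to $PE[K]$ for some $K$.
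\end{definition}

Note that \eqref{pe} forces $K\geq n$, and that $PE[K]\subset PE[K+1]$.

\subsection{DREM with a sliding window}

Let $y(k)=\phi^\top(k)\theta$, with $y(k)\in\rea$ and $\phi(k)\in\rea^m$ measured and $\theta\in\rea^m$ constant and unknown. Fix $\bar K\geq m$ and define the {\em window}
$$
W(k):=\{k-\bar K,\dots,k-1\},\quad k\geq 0.
$$
Since the first windows reach into the past, the signals are given for $k\geq-\bar K$; see also Remark \ref{rem3}. The extension of \cite{ORTetal} is
\begin{equation}
\label{ext}
\Phi(k):=\!\!\sum_{j\in W(k)}\!\!\phi(j)\phi^\top(j),\quad
Y(k):=\!\!\sum_{j\in W(k)}\!\!\phi(j)y(j).
\end{equation}
Set $\Delta:=\det\{\Phi\}$ and $\caly:=\adj\{\Phi\}Y$. Then $Y=\Phi\theta$ yields $\caly=\Delta\theta$. Moreover $\Delta\geq 0$, and $\Delta$ is bounded whenever $\phi$ is. The estimates are updated, with gains $\gamma_i>0$, by
$$
\hat\theta_i(k)=\hat\theta_i(k-1)+\frac{\Delta(k)[\caly_i(k)-\Delta(k)\hat\theta_i(k-1)]}{\gamma_i+\Delta^2(k)}.
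$$

\subsection{Convergence conditions}

For completeness we recall why $\Delta$ governs convergence \cite{BELetal}. The error $\tilde\theta_i:=\hat\theta_i-\theta_i$ is
$$
\tilde\theta_i(k)=\frac{\tilde\theta_i(0)}{\prod_{j=1}^k(1+x_j)},\quad x_j:=\frac{\Delta^2(j)}{\gamma_i},
$$
and $1+\sum x_j\leq\prod(1+x_j)\leq\exp(\sum x_j)$. Hence the error tends to zero from every initial condition if and only if $\Delta\notin\ell_2$. If $\Delta\in PE[K]$, every $K$ steps divide it by at least $1+\alpha/\gamma_i$, so convergence is exponential.

\section{A Counting Proof of the Weaker Convergence Conditions}
\label{sec3}

We now state and prove \cite[Proposition 3]{ORTetal}. Claim {\bf P1} comprises its implications (15) and (17). Claims {\bf P2} and {\bf P3} are its non-implications (16) and (18), here asserted for every dimension and every admissible memory length.

\begin{proposition}\em
\label{pro1}
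Fix integers $\bar K\geq m\geq 1$. For a regressor $\phi(k)\in\rea^m$, $k\geq-\bar K$, let $\Delta=\det\{\Phi\}$ with $\Phi$ as in \eqref{ext}.

\noindent {\bf P1} If $\phi\in PE[K]$ with $K\leq\bar K$, then $\Delta\notin\ell_2$ and $\Delta\in PE$.

\noindent {\bf P2} There is a bounded $\phi$ such that $\Delta\notin\ell_2$, but $\phi\notin PE$.

\noindent {\bf P3} There is a bounded $\phi$ such that $\Delta\in PE[K]$ for all $K\geq 2$, but $\phi\notin PE[K']$ for all $K'\leq\bar K$.
\end{proposition}

\begin{proof}
For $k>\bar K$ the window $W(k)$ contains $K$ consecutive positive integers whenever $K\leq\bar K$. Under the hypothesis of {\bf P1} we thus have $\Phi(k)\geq\alpha I_m$ and $\Delta(k)\geq\alpha^m$. Hence $\Delta\notin\ell_2$ and $\Delta\in PE[\bar K+1]$.

For the other claims, let $S$ be a set of integers at mutual distance at least $\bar K$. {\em Put $\phi=e_1$ on $S$, and fill the remaining instants, in order, with $e_2,\dots,e_m,e_2,\dots,e_m,\dots$} (with zeros if $m=1$). The matrix $\Phi(k)$ is diagonal, and its $i$-th entry counts the occurrences of $e_i$ in $W(k)$. A window has at most one point of $S$. It therefore holds at least $\bar K-1\geq m-1$ successive terms of the filling, which include all of $e_2,\dots,e_m$. Consequently,
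\begin{equation}
\label{key}
W(k)\cap S\neq\emptyset\quad\Rightarrow\quad\Delta(k)\geq 1.
\end{equation}
On the other hand, the first component of $\phi$ vanishes outside $S$. So $\phi\notin PE[K']$ if $S$ misses $K'$ consecutive positive integers.

For {\bf P2} take $S=\{\bar Kn^2:n\geq 0\}$. It is infinite, so $\Delta(k)\geq 1$ infinitely often, and it has arbitrarily long gaps.

For {\bf P3} take $S=(\bar K+1)\intnum$. It meets one of any two successive windows, so $\Delta^2(k)+\Delta^2(k+1)\geq 1$ for all $k\geq 0$, and it misses $\{1,\dots,\bar K\}$.
\end{proof}

\begin{remark}
\label{rem1}
In \cite{ORTetal} the hypothesis $\phi\in PE[K]$, $K\leq\bar K$, is placed before all four claims. It can only apply to the two implications, since the other two claims concern regressors that violate it.
\end{remark}

\begin{remark}
\label{rem2}
The last line of the proof replaces the eigenvalue chain of \cite{ORTetal}, and it also settles two points left open by that chain. First, the chain uses positivity at each instant in place of the uniform bound \eqref{pe}, whereas \eqref{key} is uniform. Second, successive matrices $\Phi(k)$ share all but one of their samples and cannot be prescribed freely, so a regressor has to be produced. For $m=\bar K=1$, the setting of the example in \cite{ORTetal}, our whole construction reads as follows: $\Delta(k)=\phi^2(k-1)$, and $\phi$ is the indicator of the squares for {\bf P2} and of the even integers for {\bf P3}.
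\end{remark}

\begin{remark}
\label{rem3}
The initial content of the memory is not specified in \cite{ORTetal}. Suppose it is forced to be zero, that is, $\phi(k)=0$ for $k<0$. This leaves $\Delta(k)$ unchanged for $k\geq\bar K$, so {\bf P1} and {\bf P2} are unaffected. For {\em every} regressor we now have $\Delta(k)=0$ when $k<m$, so $\Delta\in PE[K]$ is impossible for $K<m$.

This is the only change in {\bf P3}. In our example $\phi(0),\dots,\phi(m-1)$ are the $m$ coordinate vectors, so $\Delta(k)\geq 1$ for $m\leq k\leq\bar K$. Hence $\Delta^2(k)+\Delta^2(k+1)\geq 1$ for all $k\geq m-1$. Thus {\bf P3} holds for all $K\geq\max\{2,m\}$, and for all $K\geq 2$ if the first $m$ instants are disregarded.
\end{remark}

\section{The Converse with the Optimal Window}
\label{sec4}

It is stated without proof in \cite[Remark 3]{ORTetal} that $\Delta\in PE$ implies $\phi\in PE$ when the window lengths are left free. The corresponding fact for Kreisselmeier's filter is proved in \cite{ARAetalkre}. Below, the implication is obtained from the usual bound of a determinant by its smallest eigenvalue, and the construction of Section \ref{sec3} shows that the resulting window is optimal.

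\begin{proposition}\em
\label{pro2}
In the setting of Proposition \ref{pro1}, fix $K\geq 1$ and let $L:=\bar K+K-1$. For bounded $\phi$,
$$
\Delta\in PE[K]\quad\Rightarrow\quad\phi\in PE[L].
$$
The implication is false if $L$ is replaced by any smaller positive integer.
\end{proposition}

\begin{proof}
Choose $\beta>0$ with $\Phi(j)\leq\beta I_m$ for all $j$, and let $k\geq 0$. The $K$ windows $W(j)$ with $k+\bar K<j\leq k+\bar K+K$ cover exactly $\{k+1,\dots,k+L\}$. For one of them $\Delta(j)\geq\sqrt{\alpha/K}$, where $\alpha$ is the constant in \eqref{pe} for $\Delta$. Since $\Delta(j)$ is at most $\beta^{m-1}$ times the smallest eigenvalue of $\Phi(j)$,
$$
\sum_{l=k+1}^{k+L}\phi(l)\phi^\top(l)\geq\Phi(j)\geq\beta^{1-m}\sqrt{\alpha/K}\,I_m.
$$

For optimality use the construction with $S=L\intnum$, which is admissible because $L\geq\bar K$. Any $K$ successive windows cover $L$ consecutive integers, so one of them meets $S$, and \eqref{key} gives $\Delta\in PE[K]$. However, $S$ misses $\{1,\dots,L-1\}$.
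\end{proof}

\begin{remark}
Proposition \ref{pro2} accounts for both qualifiers in {\bf P3}. We have $L>\bar K$ exactly when $K\geq 2$. Also, a bounded regressor with $\Delta\in PE$ is always PE in some longer window, so the restriction on $K'$ cannot be removed.
\end{remark}

\section{An Example}
\label{sec5}

Take $m=\bar K=3$ and $S=4\intnum$, with the filling started at $k=-3$. The construction gives the following values, which repeat with period eight.
$$
\begin{array}{c|cccccccc}
k & 0&1&2&3&4&5&6&7\\ \hline
\phi(k) & e_1&e_3&e_2&e_3&e_1&e_2&e_3&e_2\\
\Delta(k) & 0&1&1&1&0&1&1&1
\end{array}
$$
The direction $e_1$ is absent from the three samples between any two marked instants, so $\phi\notin PE[3]$. Nevertheless, $\Delta$ never vanishes twice in a row, and every four steps divide $\tilde\theta_i$ by $(1+1/\gamma_i)^3$. In agreement with Proposition \ref{pro2}, $\phi\in PE[4]$.

\section{Future Work}
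\label{sec6}

For $m\geq 2$ some restriction on $K$ is needed in {\bf P1}. Indeed, inserting $\bar K$ zeros between successive terms of $e_1,\dots,e_m,e_1,\dots$ gives a PE regressor with at most one nonzero sample in each window, hence with $\Delta\equiv 0$. We have not determined the largest $K$, as a function of $m$ and $\bar K$, for which $\phi\in PE[K]$ still implies $\Delta\in PE$.

\begin{thebibliography}{10}

\bibitem{ARAetal}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, {\it IEEE Trans. Automatic Control}, vol. 62, no. 7, pp. 3546--3550, 2017.

\bibitem{ARAetalkre}
S. Aranovskiy, R. Ushirobira, M. Korotina and A. Vedyakov, On preserving-excitation properties of Kreisselmeier's regressor extension scheme, {\it IEEE Trans. Automatic Control}, vol. 68, pp. 1296--1302, 2023.

\bibitem{BARORT}
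N. Barabanov and R. Ortega, On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting, {\it Systems \& Control Letters}, vol. 109, pp. 24--27, 2017.

\bibitem{BELetal}
A. Belov, R. Ortega and A. Bobtsov, Guaranteed performance adaptive identification scheme of discrete-time systems using dynamic regressor extension and mixing, {\it 18th IFAC Symposium on System Identification}, Stockholm, Sweden, 2018.

\bibitem{GOOSIN}
G. Goodwin and K. Sin, {\it Adaptive Filtering Prediction and Control}, Prentice-Hall, 1984.

\bibitem{KRE}
G. Kreisselmeier, Adaptive observers with exponential rate of convergence, {\it IEEE Trans. Automatic Control}, vol. 22, no. 1, pp. 2--8, 1977.

\bibitem{ORTetal}
R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases, {\it IEEE Trans. Automatic Control}, vol. 66, no. 5, pp. 2265--2272, 2021. (arXiv:1908.05125.)

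\bibitem{PRA}
L. Praly, Convergence of the gradient algorithm for linear regression models in the continuous and discrete-time cases, Internal Report, MINES ParisTech, 2017.

\bibitem{SASBOD}
S. Sastry and M. Bodson, {\it Adaptive Control: Stability, Convergence and Robustness}, Prentice-Hall, 1989.

\bibitem{YIORT}
B. Yi and R. Ortega, Conditions for convergence of dynamic regressor extension and mixing parameter estimators using LTI filters, {\it IEEE Trans. Automatic Control}, vol. 68, no. 2, pp. 1253--1258, 2023.

\end{thebibliography}

\end{document}
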